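# The Sample Cost of Estimating Cluster Trees in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples an efficient algorithm needs to recover the cluster tree of a density on $\mathbb R^d$. Let $w$ be the mass, at the level of a cluster, of a ball whose radius is the cluster's thickness. The known guarantee for robust single linkage requires about $2^d/w$ samples, and Chaudhuri, Dasgupta, Kpotufe and von Luxburg asked whether the factor $2^d$ can be removed. For $w\le 1/d$ we give a polynomial time estimator which needs $w^{-O(\ell/\log \ell)}$ samples, where $\ell=\log(16+d/\log(1/w))$. For inverse polynomial $w$ this is $d^{O(\log d/\log\log d)}$. We prove matching lower bounds for statistical query algorithms and for statistics of low order. The same bounds show that a statistical query algorithm which makes $n^c$ queries, and whose sample size $n$ is linear in $1/w$, must retain a factor $2^{\Omega(d/c)}$.

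## 1 Introduction

Density based clustering treats a cluster as a connected region on which the data are dense. For a density $f$ on $\mathbb R^d$, the components of the sets $\{f\ge\lambda\}$ are nested as $\lambda$ varies, and together they form the *cluster tree* (Hartigan, 1981). A finite sample can only reveal clusters which are thick enough, and which are divided by wide enough valleys. Chaudhuri and Dasgupta (2010) measure both properties by a single length $\sigma$. If $v_d$ is the volume of the unit ball, the difficulty of finding a cluster at level $\lambda$ is then governed by the mass

$$w=\lambda v_d\sigma^d .$$

Their estimator, robust single linkage, runs in polynomial time and succeeds with $2^d/w$ samples, up to factors polynomial in $d$ and $\log(1/w)$. Their minimax lower bound has no factor $2^d$, and Chaudhuri et al. (2014) ask whether this gap can be closed.

The factor has a geometric source. In high dimensions, points drawn from a ball lie close to its boundary. A density estimate which uses the whole ball must be evaluated near the centre, where there are usually no data. An exhaustive search for such centres removes the factor $2^d$ quite easily (Remark 2). However, it gives up computational tractability, which was the reason for using a linkage method.

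In this paper we address the question for efficient algorithms. Put

$$L=\log(1/w),\qquad \ell=\log(16+d/L),\qquad \kappa=\ell/\log\ell, \tag{1}$$

and suppose $w\le 1/d$. We obtain three results.

* A polynomial time algorithm recovers all clusters of mass at least $w$ from $w^{-O(\kappa)}$ samples. It needs no smoothness and no knowledge of $\sigma$ or $\lambda$. The sample size is $2^{o(d)}$ whenever $w=2^{-o(d)}$, and is $d^{O(\log d/\log\log d)}$ when $w=d^{-O(1)}$.
* When $d/L$ is large, a statistical query algorithm with polynomially many queries needs the accuracy of $w^{-\Omega(\kappa)}$ samples. A corresponding bound holds for statistics of low order.
* A statistical query algorithm which makes $n^c$ queries, and succeeds whenever $n\ge\Gamma(d)/w$, has $\Gamma(d)\ge 2^{\Omega(d/c)}$. In this model, therefore, the exponential gap cannot be closed efficiently.

Section 2 describes earlier work, and Section 3 defines the problem and the models of computation. Section 4 develops the algorithm and then the lower bounds. Section 5 discusses the scope of the results.

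## 2 Relation to Existing Work

The closest work is that of Chaudhuri and Dasgupta (2010) and Chaudhuri et al. (2014), whose formulation we adopt. Later analyses treat data on manifolds (Balakrishnan et al., 2013), stronger notions of convergence (Eldridge et al., 2015) and smooth densities (Wang et al., 2019). In these the dimension is regarded as fixed, or the bounds are exponential in the ambient or intrinsic dimension. We know of no earlier estimator with this guarantee whose time and sample size are both subexponential in $d$. Majumdar (2026) proves hardness of exact clustering questions for an explicitly given density, a setting which involves no samples.

The search for centres is a form of list-decodable mean estimation (Charikar et al., 2017), for which higher moments were used by Diakonikolas et al. (2018) and Kothari et al. (2018). Our procedure adapts the difference-of-pairs filter and the common-neighbour rounding of Diakonikolas et al. (2022). We filter the *directions* of the differences, so that one run serves all balls of all radii. Linking two points according to the lowest estimated density on the segment between them is due to Stuetzle and Nugent (2010).

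Our lower bounds use the hidden direction method of Diakonikolas et al. (2017, 2018), including their use of Legendre polynomials to match moments. Hardness of mean estimation does not by itself imply hardness here, since a clustering algorithm need not output any centre. We must hide an entire dense path with known endpoints, and the distribution which it imitates must have small density at every point of a wide valley. We achieve this by matching moments separately on every sphere around an axis. The passage from correlations to lower bounds follows Feldman et al. (2017) and Brennan et al. (2021).

## 3 Cluster Trees and Models of Computation

Let $\mathcal X=\{X_1,\dots,X_n\}$ be an i.i.d. sample from $f$. For $Z\subset\mathbb R^d$, let $Z_\sigma$ be the set of points at distance at most $\sigma$ from $Z$. We call two path-connected sets $A,A'$ a **$(w,\varepsilon)$-salient pair** if there are $\sigma,\lambda>0$ and a set $S$, met by every path from $A$ to $A'$, such that

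$$f\ge\lambda\ \text{ on }A_\sigma\cup A'_\sigma,\qquad \sup_{S_\sigma}f<(1-\varepsilon)\lambda,\qquad \lambda v_d\sigma^d\ge w .$$

The first two conditions are the $(\sigma,\varepsilon)$-separation of Chaudhuri and Dasgupta. A hierarchical clustering of $\mathcal X$ **resolves** the pair if it has disjoint clusters containing $A\cap\mathcal X$ and $A'\cap\mathcal X$. We count the empty set as a cluster.

We use two results of Chaudhuri et al. (2014). Let $k=\lceil C\varepsilon^{-2}d\log n\,\log^2(2/\delta)\rceil$, with $C$ a large absolute constant. By their Theorem 3.3, if $nw\ge 2^d(1+\varepsilon/2)k$, then robust single linkage resolves all $(w,\varepsilon)$-salient pairs with probability at least $1-\delta$. By their Lemma 4.1, the following event has probability at least $1-\delta$.

> **Event $\mathcal E$.** Every ball of probability at least $(1+\varepsilon/4)k/n$ contains at least $k$ sample points. Every ball of probability at most $(1-\varepsilon/2)k/n$ contains fewer than $k$. Every half-ball of probability at least $k/n$ contains at least one.

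Running times count arithmetic operations, including comparisons and square roots.

Our lower bounds apply already to a single bit of the tree. In the **triplet problem at mass $w$** we are given three disjoint balls $O_{-1},O_0,O_1$, each of probability at least $1/5$. We are promised that, for one sign $s$, some $(w,1/2)$-salient pair has $A\supset O_0\cup O_s$ and $A'\supset O_{-s}$. The task is to output $s$. Once each ball contains a sample point, any hierarchy which resolves the pair reveals $s$.

We consider two standard restricted models. A **statistical query (SQ) algorithm** (Kearns, 1998) adaptively chooses functions $h:\mathbb R^d\to[0,1]$, and receives $\int hf$ up to an adversarial error. To represent $n$ samples we allow an error of only $1/n$, which is at least as accurate as the usual oracle $\mathrm{VSTAT}(n)$. The algorithm may be randomised, and its computation is unrestricted. A **statistic of order $J$** is a sum of square integrable functions, each depending on at most $J$ sample points. This class includes polynomials of degree $J$ and U-statistics of order $J$, and is a customary proxy for running time $n^{O(J)}$.

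## 4 The Sample Cost of Efficient Estimation

We first reduce cluster tree estimation to locating the centres of dense balls, and then show how to locate them. For the lower bounds we hide a set within a rotation invariant background, and use this to hide a path between two clusters.

#### Notation and Assumptions

Throughout, $d\ge2$, $0<w\le1/d$ and $\varepsilon,\delta\in(0,1/2]$. We write $B(x,r)$ for a closed Euclidean ball. The letter $C$ denotes absolute constants, which may change between occurrences. We use three standard facts about a unit vector $u\in\mathbb R^p$.

* **F1.** If $\xi$ is uniform on the unit ball or the unit sphere, then $\mathbb P(\langle\xi,u\rangle\ge t)\le e^{-pt^2/2}$ for $t\ge0$.
* **F2.** If $\theta$ is uniform on the unit sphere, then $\mathbb E\langle\theta,u\rangle^{2m}\le(m/p)^m$. For $p\ge4$, the density $\varphi$ of $\langle\theta,u\rangle$ satisfies $\varphi(t)\ge\frac14\sqrt p\,e^{-pt^2}$ when $t^2\le1/2$.
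* **F3.** $v_{p-1}\le\sqrt p\,v_p$.

### 4.1 Cluster Trees from Approximate Centres

Let $r_k(y)$ be the distance from $y\in\mathbb R^d$ to its $k$-th nearest sample point. Let $r_k[y,y']$ be the maximum of $r_k$ on the segment from $y$ to $y'$. Given a finite set $Y\supset\mathcal X$, apply single linkage to $Y$ with the dissimilarity $r_k[\cdot,\cdot]$, and restrict the clusters to $\mathcal X$. We call the result $\mathcal T(Y)$.

Along a segment, the squared distances to the sample points differ by affine functions. Their order therefore changes at no more than $n^2$ points, and between these $r_k^2$ is convex. Hence $\mathcal T(Y)$ can be computed in time polynomial in $|Y|$ and $d$.

**Lemma 1.** *Assume $\mathcal E$, and let $A,A'$ be a $(w,\varepsilon)$-salient pair with parameters $\sigma,\lambda$. Suppose every point of $A\cup A'$ is at distance less than $\Delta\sigma/\sqrt d$ from $Y$, where $\Delta^2\le d/4$. If $nw\ge12ke^{2\Delta^2}/\varepsilon$, then $\mathcal T(Y)$ resolves the pair.*

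**Proof.** Define $r$ by $n\lambda v_dr^d=(1+\varepsilon/2)k$. Put $b=\Delta\sigma/\sqrt d$ and $\tau^2=2\log(8/\varepsilon)/d$. Then

$$(r/\sigma)^d\le\frac\varepsilon8e^{-2\Delta^2}\le(1+\tau^2)^{-d/2}(1-2\Delta^2/d)^{d/2},$$

and so

$$2b^2+r^2(1+\tau^2)\le\sigma^2. \tag{2}$$

In particular $r\le\sigma$. For $z\in S$, the ball $B(z,r)$ has probability at most $(1-\varepsilon)(1+\varepsilon/2)k/n\le(1-\varepsilon/2)k/n$, so $r_k(z)>r$. Every polygonal path from $A$ to $A'$ meets $S$. Hence no cluster at height $r$ meets both sets.

Next let $x\in A$ and $\|z-x\|\le b$, and let $\xi$ be uniform on $B(0,r)$. By F1 and (2), with probability at least $1-\varepsilon/8$,

$$\|z+\xi-x\|^2\le b^2+r^2+2br\tau\le\sigma^2 .$$

Thus $B(z,r)$ has probability at least $(1-\varepsilon/8)(1+\varepsilon/2)k/n\ge(1+\varepsilon/4)k/n$, and $r_k(z)\le r$. It follows that $r_k[y,y']\le r$ whenever $y$ and $y'$ are both within $b$ of the same point of $A$.

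The sets $\{x\in A:\|x-y\|<b\}$, for $y\in Y$, form a relatively open cover of the connected set $A$. The intersection graph of the non-empty ones is therefore connected. Since $\mathcal X\subset Y$, all of $A\cap\mathcal X$ lies in one cluster at height $r$. The same argument applies to $A'$. ∎

**Remark 2.** Maurey's averaging argument gives an elementary benchmark. Let $j\ge8$, let $Y$ consist of all averages of $j$ sample points, with repetition allowed, and suppose $nw\ge12ke^{4d/j}/\varepsilon$. On $\mathcal E$, every half of $B(x,\sigma)$ contains a sample point when $x\in A\cup A'$. We can therefore choose $j$ displacements $X_i-x$ of length at most $\sigma$, each having non-positive inner product with the sum of the earlier ones. Their average has length at most $\sigma/\sqrt j$, so Lemma 1 applies with $\Delta^2=2d/j$. Time $n^{O(j)}$ thus reduces the factor $2^d$ to $e^{4d/j}$. Taking $j=8d$ shows that $n\ge20k/(\varepsilon w)$ suffices when time is unlimited.

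### 4.2 Finding the Centres in Polynomial Time

Call a ball $B$ **heavy** if $f\ge w/\mathrm{vol}(B)$ on $B$. For a salient pair, every ball $B(x,\sigma)$ with $x\in A\cup A'$ is heavy.

Fix an integer $m\ge1$. Let $\mathcal P$ be the space of homogeneous polynomials of degree $m$ on $\mathbb R^d$, with the $L^2$ norm of the uniform distribution on the unit sphere. Its dimension is $D=\binom{d+m-1}{m}$. If $\Phi=(\Phi_1,\dots,\Phi_D)$ is an orthonormal basis, then rotation invariance gives $\|\Phi(\theta)\|^2=D$ on the sphere. For $i\ne j$ let $\theta_{ij}=(X_i-X_j)/\|X_i-X_j\|$.

**Lemma 3.** *Let $n\ge(dD/(w\delta))^C$. With probability at least $1-\delta$, every heavy ball $B(x,\sigma)$ admits a set $I\subset\{i:X_i\in B(x,\sigma)\}$ such that*

1. *$|I|\ge wn/2$;*
2. *for every unit vector $u$, at most $wn/16$ indices $i\in I$ have $\langle u,X_i-x\rangle>3\sigma/\sqrt d$;*
3. *$\sum_{i\ne j\in I}P(\theta_{ij})^2\le n^2\|P\|^2$ for all $P\in\mathcal P$.*

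**Proof.** Given the sample, draw independent heights $V_i$ uniformly from $[0,f(X_i)]$. The points $(X_i,V_i)$ are then uniform under the graph of $f$. Consider the cylinders $R=B\times[0,\lambda]$, where $B$ is any ball and $\lambda>0$, together with their intersections with halfspaces in the first $d$ coordinates. These sets cut out at most $(n+1)^{2d+3}$ subsets of any $n$ points. By symmetrisation, the largest deviation of their empirical frequencies from their probabilities has expectation at most $C\sqrt{d\log n/n}$.

For $a,b\le D$, consider also the U-statistic

$$U_{ab}(R)=\frac1{n(n-1)}\sum_{i\ne j}\mathbf 1_R(X_i,V_i)\,\mathbf 1_R(X_j,V_j)\,\Phi_a(\theta_{ij})\Phi_b(\theta_{ij}).$$

It is an average, over permutations of the sample, of means of $\lfloor n/2\rfloor$ independent terms bounded by $D$. Jensen's inequality and symmetrisation give

$$\mathbb E\sup_R|U_{ab}(R)-\mathbb EU_{ab}(R)|\le CD\sqrt{d\log n/n}.$$

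By Markov's inequality, with probability at least $1-\delta$ the sum of all $D^2+1$ suprema is at most $w/20$.

For a heavy ball $B$, take $R=B\times[0,w/\mathrm{vol}(B)]$ and $I=\{i:(X_i,V_i)\in R\}$. This cylinder lies under the graph of $f$. It therefore has probability $w$, and conditionally on it $X_i$ is uniform on $B$. Claim 1 follows. Claim 2 follows from F1, since $e^{-9/2}+1/20\le1/16$.

The direction between two independent uniform points of a ball is uniform on the sphere, so the matrix $\mathbb EU(R)$ is $w^2$ times the identity. Hence $U(R)$ has operator norm at most $w^2+w/20\le1$, which is claim 3. ∎

We now construct $Y$. Put $M=48/w^2$, $\gamma=w^3/768$ and $\nu=wn$. All sums and counts below are over ordered pairs.

**Filtering.** Start with weights $\omega_{ij}=1$ for $i\ne j$. While some $P\in\mathcal P$ satisfies $\sum\omega_{ij}P(\theta_{ij})^2>Mn^2\|P\|^2$, let $\mu$ be the largest value of $P(\theta_{ij})^2$ among pairs of positive weight, and multiply each $\omega_{ij}$ by $1-P(\theta_{ij})^2/\mu$.

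**Rounding.** For each interpoint distance $t$, form the graph in which $i\sim j$ if $i=j$, or if $\omega_{ij}\ge1/2$ and $\|X_i-X_j\|\le t$. Write $N(i)$ for the neighbourhood of $i$. Call a pair *weak* if it has fewer than $\gamma n$ common neighbours. For each $i$, let $T_i$ be the set of $j\in N(i)$ which form a weak pair with at most $\nu/16$ members of $N(i)$. Let $Y$ consist of $\mathcal X$ and, over all $t$ and $i$, the means of the non-empty sets $\{X_j:j\in T_i\}$.

The weights remain symmetric. Each filtering step sets a new weight to zero, so there are at most $n^2$ steps. Each step tests whether a $D\times D$ matrix is positive semidefinite and, if not, finds a violating vector. This can be done by Gaussian elimination. The construction therefore takes time polynomial in $n$, $d$ and $D$.

**Lemma 4.** *On the event of Lemma 3, the centre of every heavy ball $B(x,\sigma)$ is at distance less than $\Delta\sigma/\sqrt d$ from $Y$, where $\Delta^2=Cm\,w^{-7/m}$.*

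**Proof.** Let $I$ be as in Lemma 3. A filtering step removes more than $Mn^2\|P\|^2/\mu$ weight in total. By claim 3 it removes at most $n^2\|P\|^2/\mu$ from pairs within $I$. The total weight is initially below $n^2$, so the pairs within $I$ lose at most $n^2/M$ altogether.

Take $t\le2\sigma$ to be the diameter of $\{X_i:i\in I\}$. In the corresponding graph at most $2n^2/M$ pairs within $I$ are non-adjacent. Applying the stopping condition to $P=\langle u,\cdot\rangle^m$, and using F2, we get for every unit vector $u$

$$\sum_{i\sim j}\langle u,X_i-X_j\rangle^{2m}\le2Mn^2\,(4\sigma^2m/d)^m. \tag{3}$$

Let $W_i$ be the number of weak pairs within $N(i)$. Each weak pair lies in fewer than $\gamma n$ neighbourhoods, so $\sum_iW_i\le\gamma n^3$. By Markov's inequality and $|I|\ge\nu/2$, some $i\in I$ satisfies both

$$W_i\le\frac{6\gamma n^3}{\nu},\qquad |I\setminus N(i)|\le\frac{12n^2}{M\nu}=\frac\nu4 .$$

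For this $i$ we have $|I\cap N(i)|\ge\nu/4$ and $|N(i)\setminus T_i|\le16W_i/\nu\le\nu/8$. Hence $|T_i|\ge\nu/8$.

Fix a unit vector $u$, and let $I_u=\{l\in I\cap N(i):\langle u,X_l-x\rangle\le3\sigma/\sqrt d\}$. Claim 2 gives $|I_u|\ge3\nu/16$. Each $j\in T_i$ therefore has at least $\nu/8$ partners $l\in I_u$ for which $(j,l)$ is not weak.

Choose $j$ uniformly from $T_i$, then $l$ uniformly from these partners, and then $h$ uniformly from the common neighbours of $j$ and $l$. Each triple has probability at most $64/(\nu^2\gamma n)$. So each value of $(j,h)$, and each value of $(h,l)$, has probability at most $64/(\nu^2\gamma)$. Both pairs are adjacent, and (3) gives

$$\max\left\{\mathbb E\langle u,X_j-X_h\rangle^{2m},\ \mathbb E\langle u,X_h-X_l\rangle^{2m}\right\}\le2^{23}w^{-7}(4\sigma^2m/d)^m .$$

Writing $X_j-x=(X_j-X_h)+(X_h-X_l)+(X_l-x)$ and using Jensen's inequality,

$$\langle u,\mathbb EX_j-x\rangle\le\left(4\sqrt m\,(2^{23}w^{-7})^{1/(2m)}+3\right)\sigma/\sqrt d .$$

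The point $\mathbb EX_j$ is the mean over $T_i$. It belongs to $Y$ and does not depend on $u$, so maximising over $u$ completes the proof. ∎

A larger degree gives more accurate centres, but requires more samples in Lemma 3. Balancing the two costs gives the upper bound.

**Theorem 5.** *There is an algorithm which, given $w,\varepsilon,\delta$ and $n\ge(\varepsilon\delta)^{-C}w^{-C\kappa}$ samples from any density on $\mathbb R^d$, runs in time $n^C$ and, with probability at least $1-\delta$, resolves all $(w,\varepsilon)$-salient pairs simultaneously.*

**Proof.** Take $m=\lceil7L/\log\ell\rceil$. Since $L\ge\log d$, we have $\ell\le CL$, and hence $m\le CL/\log\ell$. Also $w^{-7/m}\le\ell$ and $d/m\le e^\ell\log\ell$. Therefore

$$\Delta^2\le Cm\ell\le CL\kappa,\qquad \log D\le m\log\big(e(1+d/m)\big)\le Cm\ell\le CL\kappa .$$

Suppose $\Delta^2\le d/4$. Since $d\le1/w$, the assumed sample size meets the requirements of Lemmas 1 and 3, with $\delta/2$ in place of $\delta$. By Lemmas 4 and 1, $\mathcal T(Y)$ resolves every salient pair. The time is polynomial in $n$ because $d,D\le n$.

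If instead $\Delta^2>d/4$, then $2^d\le e^{4\Delta^2}\le w^{-C\kappa}$. The sample is then large enough for robust single linkage, which we use in this case. ∎

### 4.3 Hiding a Set in a Rotation Invariant Background

In this subsection and the next, we fix $K\ge2$ and assume

$$d\ge K^{C_0K}L, \tag{4}$$

where $C_0$ is a sufficiently large absolute constant. We set

$$p=d-1,\quad H=KL,\quad \beta=w^{1/3},\quad \eta=\frac{24H}{p},\quad \rho=K^{-20200K},\quad Q=\frac{p\rho^2}{2}.$$

Since $L\ge\log d$, choosing $C_0$ large ensures that $d$ and $L$ exceed any required constant, that $K\le L$, and that

$$Q\ge400H\cdot\frac{d}{K^{C_0K}L}\ge400H. \tag{5}$$

For a unit vector $u\in\mathbb R^p$, let

$$\Omega_u=\{x\in\mathbb R^p:\ \|x\|^2\le1+4\eta,\ \ |\langle x,u\rangle|\le4\sqrt\eta\,\|x\|\}.$$

Consider Borel sets $E_u\subset\Omega_u$ for which membership is a fixed function of $\|x\|$ and $\langle x,u\rangle$. Let $\alpha(r)$ be the fraction of the sphere $\|x\|=r$ lying in $E_u$. We define the **background** of the family to be

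$$q(x)=\big(\alpha(\|x\|)+e^{-48H}\big)\,\mathbf 1\{\|x\|^2\le1+4\eta\}.$$

It does not depend on $u$. Since $(1+4\eta)^{p/2}\le e^{48H}$,

$$\mathrm{vol}(E_u)\le\int q\le\mathrm{vol}(E_u)+v_p. \tag{6}$$

**Lemma 6.** *There are functions $\psi_u$ on $\mathbb R^p$, with $|\psi_u|\le e^{48H}$ and $q(1+\psi_u)\ge\beta\mathbf 1_{E_u}$, such that on every sphere centred at the origin*

1. *the average of $\psi_u$ is zero;*
2. *the average of $\psi_u\psi_{u'}$ has absolute value at most $e^{-4H}$ whenever $|\langle u,u'\rangle|\le\rho$.*

**Proof.** Set $\psi_u=0$ where $q=0$. Fix a sphere on which $q>0$, and write $t=\langle x,u\rangle/\|x\|$, which has density $\varphi$. On this sphere $\beta\mathbf 1_{E_u}/q$ is a function $G(t)$. It satisfies $0\le G\le\beta e^{48H}$ and $\int G\varphi\le\beta$, and it vanishes for $|t|>4\sqrt\eta$.

Let $m=\lceil L/(100\log K)\rceil$ and $a=\sqrt{m/p}$. Since $m\le H$, we have $a\le4\sqrt\eta$ and $a^2\le1/2$. With $P_j$ the Legendre polynomials, define

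$$g(t)=\frac{\mathbf 1\{|t|\le a\}}{2a\varphi(t)}\sum_{j=0}^{m-1}(2j+1)P_j(t/a)\int P_j(t'/a)G(t')\varphi(t')\,dt' .$$

By Legendre orthogonality, $G-g$ is orthogonal in $L^2(\varphi)$ to every polynomial of degree less than $m$.

We have $|P_j(y)|\le\max(1,2|y|)^j$, and $|P_j(y)|\le1$ for $|y|\le1$. By F2, $2a\varphi(t)\ge\frac12\sqrt m\,e^{-m}$ for $|t|\le a$. Also

$$8\sqrt\eta/a\le40\sqrt{H/m}\le400K\le K^{10}.$$

Using $m-1\le L/(100\log K)$, we obtain

$$|g|\le2\beta\,m^{3/2}e^mK^{10(m-1)}\le2e^{-L/3}e^{2m}e^{L/10}\le15e^{-L/5}\le1 .$$

Put $\psi_u=G-g$ on this sphere. The two pointwise bounds and claim 1 follow.

For claim 2, expand $G-g$ in the orthonormal polynomials of $L^2(\varphi)$. Its coefficients $c_j$ vanish for $j<m$, and $\sum c_j^2\le e^{96H}$. By the Funk–Hecke formula and Laplace's integral representation (Atkinson and Han, 2012, Chapter 2), the average of $\psi_u\psi_{u'}$ equals

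$$\sum_{j\ge m}c_j^2\ \mathbb E\Big(y+\mathrm i\sqrt{1-y^2}\,\xi\Big)^j,\qquad y=\langle u,u'\rangle,$$

where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. The number in parentheses always has modulus at most $1$. Its modulus is at most $\sqrt2\rho\le\sqrt\rho$ when $|y|,|\xi|\le\rho$. By F1 and (5), each expectation therefore has modulus at most

$$\rho^{m/2}+2e^{-(p-1)\rho^2/2}\le3e^{-101H}.$$

The sum is at most $3e^{-5H}\le e^{-4H}$ in absolute value. ∎

### 4.4 Lower Bounds for Cluster Trees

Write points of $\mathbb R^d$ as $(z,x)\in\mathbb R\times\mathbb R^p$, and let $O_j=B((6j,0),1/d)$ for $j\in\{-1,0,1\}$. We begin with a density which has a valley on each side of $O_0$. We then pass a dense path through one valley, displaced from the axis in a hidden direction.

**Lemma 7.** *There is a density $f_0$ and, for each sign $s$ and unit vector $u\in\mathbb R^p$, there are densities $f_{s,u}$ and $\tilde f_{s,u}$ with the following properties.*

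1. *$\tilde f_{s,u}$ is an instance of the triplet problem at mass $w$ with answer $s$. Its total variation distance from $f_{s,u}$ is at most $e^{-3H}$.*
2. *$f_{s,u}=f_0(1+\Lambda_{s,u})$, where $\chi_s(u,u')=\int\Lambda_{s,u}\Lambda_{s,u'}f_0$ satisfies $|\chi_s(u,u')|\le e^{96H}$ always, and $|\chi_s(u,u')|\le e^{-4H}$ when $|\langle u,u'\rangle|\le\rho$.*

**Proof.** *Cross-sections.* In $\mathbb R^p$, let $B_u=B(\sqrt\eta\,u,1)$, and let $\Sigma_u$ be the convex hull of $B(0,1)\cup B_u$. By F3, $\mathrm{vol}(\Sigma_u)\le(1+\sqrt{24H})v_p$. Define

$$E^0_u=\Sigma_u\cap\Omega_u,\qquad E^1_u=(B_u\cap\Omega_u)\setminus B(0,1).$$

A point of $\Sigma_u$ with $\|x\|\ge1/2$ and $|\langle x,u\rangle|\le2\sqrt\eta$ lies in $\Omega_u$. The remaining points lie in $B(0,1/2)$ or in one of two caps, each of volume at most $e^{-p\eta/2}v_p$ by F1. Moreover $B_u\cap B(0,1)$ lies in a ball of radius $\sqrt{1-\eta/4}$. Hence

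$$\mathrm{vol}(\Sigma_u\setminus E_u^0)\le3e^{-12H}v_p,\qquad \mathrm{vol}(B_u\setminus E_u^1)\le(3e^{-12H}+e^{-3H})v_p. \tag{7}$$

Let $q^0,q^1$ be the backgrounds of the two families, and let $\psi_u^0,\psi_u^1$ be given by Lemma 6. If $x\in B_u$ and $r=\|x\|\ge1$, then

$$\frac{\langle x,u\rangle}{r}\ge\frac{r^2-1+\eta}{2r\sqrt\eta}\ge\frac{\sqrt\eta}2 .$$

By F1, $E^1_u$ covers at most a fraction $e^{-3H}$ of any sphere about the origin. Therefore

$$q^1\le2e^{-3H}\quad\text{everywhere}. \tag{8}$$

*The densities.* Let $Z_1=[2,4]$, $Z_{-1}=[-4,-2]$ and $Z_0=[-8,8]\setminus(Z_1\cup Z_{-1})$. Let $F(z,x)$ equal $q^0(x)$ for $z\in Z_0$, equal $q^1(x)$ for $z\in Z_{\pm1}$, and vanish otherwise. By (6) and (7), $\Xi=\int F$ satisfies $6v_p\le\Xi\le C\sqrt H\,v_p$.

Let $\Psi_{s,u}(z,x)$ equal $\psi^0_u(x)$ for $z\in Z_0$, equal $\psi^1_u(x)$ for $z\in Z_s$, and vanish otherwise. Define

$$f_0=\frac F{4\Xi}+\frac14\sum_{j=-1}^1\frac{\mathbf 1_{O_j}}{\mathrm{vol}(O_j)},\qquad f_{s,u}=f_0+\frac{F\,\Psi_{s,u}}{4\Xi}.$$

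Both are densities, by Lemma 6. The function $\Lambda_{s,u}$ is $\Psi_{s,u}$ multiplied by $F/(4\Xi f_0)$, a factor in $[0,1]$ which depends only on $z$ and $\|x\|$. Integrating first over spheres in $x$ gives property 2.

Put $\lambda_0=\beta/(4\Xi)$ and

$$\mathcal R=\big(Z_0\times(\Sigma_u\setminus E^0_u)\big)\cup\big(Z_s\times(B_u\setminus E^1_u)\big).$$

By (7), $\zeta=\lambda_0\mathrm{vol}(\mathcal R)\le e^{-3H}$. Define $\tilde f_{s,u}=(f_{s,u}+\lambda_0\mathbf 1_{\mathcal R})/(1+\zeta)$. It is within total variation distance $\zeta$ of $f_{s,u}$, and it gives each $O_j$ probability at least $1/5$. With $\lambda=\lambda_0/(1+\zeta)$, we have

$$\tilde f_{s,u}\ge\lambda\quad\text{on }(Z_0\times\Sigma_u)\cup(Z_s\times B_u). \tag{9}$$

*Salience.* Let $A$ consist of $O_0$, $O_s$ and the polygonal path through

$$(0,0),\quad(0,\sqrt\eta\,u),\quad(6s,\sqrt\eta\,u),\quad(6s,0).$$

Let $A'=O_{-s}$, $S=\{z=-3s\}$ and $\sigma=1-1/d$. Every point of $A_\sigma\cup A'_\sigma$ is within distance $1$ of the path or of $(-6s,0)$, and so belongs to the set in (9). On $S_\sigma\subset Z_{-s}\times\mathbb R^p$, (8) gives

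$$\tilde f_{s,u}\le2e^{-3H}\lambda/\beta<\lambda/2 .$$

Finally, using F3, $\sigma^d\ge1/4$, $d\le1/w$ and $H\le L^2$,

$$\lambda v_d\sigma^d\ge\frac{\beta}{C\sqrt{dH}}\ge\frac{w^{5/6}}{CL}\ge w,$$

because $L$ is large. This proves property 1. ∎

Let $\mathbb P_0$ be the law of an $n$-sample from $f_0$. Let $\mathbb P_s$ be the law of an $n$-sample from $f_{s,u}$, where $u$ is drawn once, uniformly from the sphere.

**Theorem 8.** *Assume (4), and let $n\le w^{-K}$.*

1. *An SQ algorithm with error $1/n$ which solves the triplet problem at mass $w$ with probability at least $2/3$ must make at least $\exp(d/K^{C_0K})$ queries.*
2. *$\mathbb P_s$ is within total variation distance $w^{2K}$ of a mixture of sample laws of instances with answer $s$. Every statistic $T$ of order $J\le d/(K^{C_0K}L)$ satisfies*

$$|\mathbb E_sT-\mathbb E_0T|\le w^K\sqrt{\mathrm{Var}_0\,T},\qquad s=\pm1 .$$

**Proof.** By F1, for fixed $u$ and uniform $u'$ we have $\mathbb P(|\langle u,u'\rangle|>\rho)\le2e^{-Q}$.

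For part 1, fix $s$ and a query $h$. Let $\mathcal U$ be the set of $u$ for which $|\int h\Lambda_{s,u}f_0|>e^{-H}/2$, and let $\pi$ be its probability. Let $e(u)$ be the sign of this integral on $\mathcal U$, and zero elsewhere. The Cauchy–Schwarz inequality in $L^2(f_0)$ and Lemma 7 give

$$\tfrac14e^{-2H}\pi^2\le\big\|\mathbb E_u[e(u)\Lambda_{s,u}]\big\|^2_{L^2(f_0)}\le e^{-4H}\pi^2+2e^{96H-Q}\pi .$$

By (5), $\pi\le16e^{98H-Q}\le e^{-Q/2}$. For $u\notin\mathcal U$, the value $\int hf_0$ differs from $\int h\tilde f_{s,u}$ by at most $e^{-H}/2+e^{-3H}\le1/n$. It is therefore a permissible answer.

Draw $s$ and $u$ uniformly, and let the oracle answer $\int hf_0$ whenever this is permissible. Fix the algorithm's random bits, and consider the run in which every answer is $\int hf_0$. Its queries and its output are independent of $(s,u)$. If there are at most $N$ queries, the true run departs from it with probability at most $Ne^{-Q/2}$. The probability of success is thus at most $1/2+Ne^{-Q/2}$. Hence $N\ge e^{Q/2}/6\ge\exp(d/K^{C_0K})$, by (5).

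For part 2, the total variation distance is at most $ne^{-3H}\le w^{2K}$. Write

$$\frac{d\mathbb P_s}{d\mathbb P_0}=\sum_{I\subset\{1,\dots,n\}}\Lambda_I,\qquad \Lambda_I=\mathbb E_u\prod_{i\in I}\Lambda_{s,u}(X_i).$$

Under $\mathbb P_0$ these terms are mutually orthogonal, and those with $|I|>J$ are orthogonal to $T$. By the Cauchy–Schwarz inequality,

$$|\mathbb E_sT-\mathbb E_0T|^2\le\mathrm{Var}_0T\ \sum_{j=1}^J\binom nj\,\mathbb E_{u,u'}\,\chi_s(u,u')^j .$$

We have $n\le e^H$, and $J\le Q/(400H)$ by (5). The sum is therefore at most

$$\sum_{j\ge1}e^{-3Hj}+2Je^{97HJ-Q}\le2e^{-3H}+2e^{-Q/2}\le e^{-2H}=w^{2K},$$

as required. ∎

Taking $K$ close to its largest permitted value matches Theorem 5. Taking $K=2$ addresses the factor $2^d$.

**Corollary 9.** *Fix $c\ge1$, and consider an SQ algorithm for the triplet problem which makes at most $n^c$ queries with error $1/n$.*

1. *If it succeeds with probability $2/3$ at mass $w$, and $d/L$ is sufficiently large in terms of $c$, then $n>w^{-\kappa/(4C_0)}$.*
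2. *If it succeeds with probability $2/3$ whenever $w\le1/d$ and $n\ge\Gamma(d)/w$, then $\Gamma(d)\ge\exp(d/(Cc))$ for all sufficiently large $d$.*

**Proof.** For part 1, take $K=\kappa/(4C_0)$. When $d/L$ is large, $K\ge2$ and $K^{C_0K}\le e^{\ell/4}\le\sqrt{d/L}$, so (4) holds. If $n\le w^{-K}$, then Theorem 8 requires at least $\exp(L\sqrt{d/L})$ queries. Only $n^c\le\exp(cKL)$ are available, which is fewer when $d/L$ is large.

For part 2, let $c_0=4^{-C_0}$, $n=\lfloor\exp(c_0d/(2c))\rfloor$, $w=n^{-1/2}$ and $K=2$. For large $d$ we have $w\le1/d$, and (4) holds. Since $n^c<e^{c_0d}$, Theorem 8 shows that the algorithm fails. Therefore $\Gamma(d)>nw=\sqrt n$. ∎

**Remark 10.** The exponent $d/c$ in part 2 agrees, up to a constant factor, with the benchmark in Remark 2. The hardness is also not caused by shallow valleys. In Lemma 7 the density on $S_\sigma$ is less than $w$ times the level of the clusters.

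## 5 Discussion

With unlimited time, clusters of mass $w$ can be recovered from about $d/w$ samples. We showed that $w^{-O(\kappa)}$ samples suffice in polynomial time, which removes the exponential dependence on dimension unless the clusters are themselves exponentially light. We also showed that efficient SQ algorithms cannot improve the order of the exponent $\kappa$ as $d/L$ grows. For such algorithms, any guarantee which is linear in $1/w$ must contain a factor exponential in $d$.

The lower bounds are unconditional, but they concern the two restricted models of Section 3, whereas the upper bounds are for ordinary algorithms with access to the sample. We have not proved hardness for all polynomial time algorithms, and a reduction from a standard complexity assumption would be of interest. The constants in the exponents have not been optimised.
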